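\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\lcard}{\mathsf{LIA}^{card}}

\title{Array Sums without Semilinear Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Raya's $\NP$ upper bound for arrays with cardinality and summation constraints, in which indices are selected by quantifier-free, parameter-free Presburger conditions on the array entries. An exchange argument between summands takes the place of semilinear normal forms.
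\end{abstract}

\section{Introduction}

Verification tools delegate much of their reasoning to solvers for satisfiability modulo theories. A basic question about any theory offered by such a solver is whether its satisfiability problem lies in $\NP$, since this is what permits a polynomial-time translation to propositional logic.

For arrays, a standard theory is the combinatory array logic of de Moura and Bj{\o}rner \cite{dMB}, which applies operations to all positions of an array at once. Raya and Kun\v{c}ak \cite{RK22} described it in terms of power structures and added cardinalities of sets of indices. Raya \cite{Raya} then added sums of entries and gave an $\NP$ upper bound for the resulting theory. This bound is our subject. We do not consider the further extension with ordered indices \cite{RK24}.

The difficulty lies in constraints $u\in X^*$, which say that the vector $u$ is a sum of any number of solutions of an arithmetic formula. The proof in \cite{Raya} adapts the treatment of these constraints by Piskac and Kun\v{c}ak \cite{PKstars}; see \cite{HZ} for nested stars. It writes $X$ as a semilinear set with small generators and derives an exponentially large formula for $X^*$. It then reduces the number of generators, taking care that each remaining period keeps its base vector. Finally, it certifies the generators against disjuncts of the input and applies a small-solution theorem for integer programs.

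We work with the summands themselves. Every large solution of a quantifier-free formula is the midpoint of two nearby solutions. If many summands are large, we can therefore shift some of them without changing the total, and we can do so in two opposite directions. One of the two shifts increases the sum of the squared lengths. Hence a decomposition that maximises this quantity has only polynomially many large summands. The small summands can be regrouped into polynomially many distinct values, which an algorithm can guess. The midpoint property also gives the small-solution theorem needed at the end. The resulting proof uses no normal form for $X$ and no cited theorem. It covers the array theory (Theorem~\ref{thm:main}) as well as Raya's arithmetic with counted summands (Theorem~\ref{thm:card}).

Several ingredients come from earlier work. The regrouping of small summands, including Lemma~\ref{lem:relation}, is the argument of Eisenbrand and Shmonin \cite{ES}. Lemma~\ref{lem:midpoint} is a variant of the classical bounds on minimal solutions of linear systems \cite{vzGS,Pap,Pot}, and its method, a pigeonhole argument on lattice points near a segment, is familiar from \cite{Pot,EW}. The bound on the number of large summands is an integer analogue of the Shapley--Folkman lemma \cite{Starr}. Its closest relatives known to us are the structure theorems of Goemans and Rothvo{\ss} \cite{GR} and of Jansen and Klein \cite{JK}. These also push summands towards distinguished points, but they concern a single polytope and their bounds are at least exponential in the dimension. Counting sets by summing indicator values is taken from \cite{PKmulti,Raya}. Our contribution is the exchange of large summands, with a polynomial bound for arbitrary Boolean combinations of inequalities, and the shorter proof that it yields.

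\section{Linear arithmetic}
\label{sec:arith}

We first fix notation. Variables range over $\N=\{0,1,\ldots\}$ unless stated otherwise, and constants are written in binary. Inequalities between vectors and the floor of a vector are taken coordinatewise.

A \textbf{linear formula} $\varphi(x)$, with $x=(x_1,\ldots,x_d)$, is a quantifier-free formula of Presburger arithmetic, that is, a Boolean combination of atoms $\alpha_j\cdot x\ge\beta_j$ with $\alpha_j\in\Z^d$ and $\beta_j\in\Z$ for $j=1,\ldots,m$. We assume $d,m\ge1$. An \textbf{existential formula} is a linear formula preceded by existential quantifiers.

With a linear formula we associate the numbers
\[
\Delta=2+\max_j\big(\|\alpha_j\|_1+|\beta_j|\big),\qquad
H=(2\Delta+1)^m,\qquad
R=2d\,\lceil\log_2(2dH)\rceil .
\]
Both $\log H$ and $R$ are bounded by a polynomial in the size of $\varphi(x)$. A vector of $\N^d$ is \textbf{small} for $\varphi$ if it lies in $\{0,\ldots,H\}^d$, and \textbf{large} otherwise.

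For $X\subseteq\N^d$ and $N\in\N$, we write $X^N$ for the set of sums of exactly $N$ elements of $X$, with repetitions allowed. Thus $X^0=\{0\}$. The \textbf{star} of $X$ is $X^*=\bigcup_{N}X^N$.

Let $\N_\infty=\N\cup\{\infty\}$. Every \textbf{countable family} in $\N^d$, finite or infinite, has a coordinatewise sum in $\N_\infty^d$. A \textbf{comparison} is an atom $s\le t$ in which each side is a sum of a natural constant and of variables with positive integer coefficients. Comparisons make sense over $\N_\infty$: a side that contains an infinite variable has value $\infty$, and $\infty\le\infty$ is true.

\section{Array theories}
\label{sec:arrays}

An \textbf{array} is a function from an index set $I$ to $\N$. For a tuple $\overline c$ of $e$ arrays, $\overline c(n)\in\N^e$ is the tuple of entries at the index $n$. In \cite{Raya} the index set is $I=\N$, whereas in \cite{PKmulti} it is a finite set chosen as part of the model. Our results hold under either convention.

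In the power-structure view of \cite{RK22}, a formula refers to arrays through the sets of indices at which their entries satisfy given conditions. A \textbf{guard} is a linear formula $\varphi(x)$ whose only variables are the $e$ components of $x$. It defines the set $\{n\in I\mid\varphi(\overline c(n))\}$.

A \textbf{set expression} is built from set variables, $\emptyset$ and $I$ by union, intersection and complement. A formula of \textbf{Boolean algebra with cardinalities} is a Boolean combination of inclusions $T\subseteq T'$ between set expressions and of comparisons over number variables and cardinalities $|T|$. Number variables take values in $\N$ and cardinalities take values in $\N_\infty$. In particular, $|T|=v$ holds exactly when $T$ is finite with $v$ elements.

\section{Decision Procedure}
\label{sec:procedure}

We begin with the language and the theorem.

\begin{definition}\label{def:sums}
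An array formula with sums has the form
\begin{equation}\label{eq:input}
F(S_1,\ldots,S_k,\overline\sigma)\ \land\
\bigwedge_{i=1}^k S_i=\{n\in I\mid\varphi_i(\overline c(n))\}\ \land\
\overline\sigma=\sum\llparenthesis\,\overline c\,'(n)\mid\varphi_0(\overline c(n))\,\rrparenthesis ,
\end{equation}
where $F$ is a formula of Boolean algebra with cardinalities, $\varphi_0,\ldots,\varphi_k$ are guards, and $\overline c\,'$ is a subtuple of the arrays $\overline c$. The last conjunct says that the sum of $\overline c\,'(n)$, over all $n\in I$ with $\varphi_0(\overline c(n))$, is finite and equals the tuple $\overline\sigma$ of number variables. The formula $F$ may contain further number variables.
\end{definition}

\begin{theorem}[Raya \cite{Raya}]\label{thm:main}
Satisfiability of array formulas with sums, whose guards are quantifier-free and depend only on the array entries, is in $\NP$.
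\end{theorem}

The language of \cite[Definition~5]{Raya} is the case $\overline c\,'=\overline c$. Integer indices and values need no separate argument. The indices carry no order, so $I=\Z$ is the same as $I=\N$. An integer array can be written as $c^+-c^-$, with $c^+(n)=0\lor c^-(n)=0$ required at every index. A sum with finitely many nonzero terms is then a difference of two finite sums of natural numbers. Integer variables of $F$ are written as differences too.

Neither restriction on guards can be dropped. Sharing number variables between $F$ and the guards makes the problem undecidable \cite[Corollary~6]{Raya}. As for quantifiers, the definition in \cite{Raya} places the guards in the existential fragment of Presburger arithmetic. We take this to mean quantifier-free guards: that paper treats existential and quantifier-free fragments as interchangeable in its Proposition~1, and its procedure passes the guards to the quantifier-free language of its Definition~8. With arbitrary existential quantifiers inside guards, the bound would be false.

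\begin{proposition}\label{prop:hard}
If guards may be arbitrary existential formulas, then satisfiability of \eqref{eq:input} is $\NEXP$-hard, and hence not in $\NP$.
\end{proposition}

\begin{proof}
Deciding the truth of sentences $\exists x\,\forall y.\,\psi(x,y)$, for tuples $x,y$ and a linear formula $\psi$, is $\NEXP$-hard \cite{Haase}. Let $k=1$, let $\varphi_1(x)$ be $\exists y.\,\lnot\psi(x,y)$, let $\varphi_0$ be false, and let $F$ be $\lnot(I\subseteq S_1)$. Then \eqref{eq:input} is satisfiable exactly when some $x$ falsifies $\varphi_1$, that is, when the sentence is true. Finally, $\NP\ne\NEXP$ by the nondeterministic time hierarchy theorem.
\end{proof}

This proposition only delimits the statement and is not used below. Existential conditions imposed on all indices are covered by Theorem~\ref{thm:main}. To express $I=\{n\in I\mid\exists y.\,\psi(\overline c(n),y)\}$, store the witnesses $y$ in new arrays outside $\overline c\,'$. Existential quantifiers under a star are covered by Theorem~\ref{thm:card} below.

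The procedure has three steps. The first two are routine translations, and the third contains the main argument.

\medskip\noindent
\textbf{Elimination of Sets and Arrays.}
To each index we attach a vector that lists its entries, its contribution to $\overline\sigma$ and its contribution to each cardinality. The truth of $F$ depends on the arrays only through the sum of these vectors. Appendix~\ref{app:sets} spells this out and proves the following.

\begin{lemma}\label{lem:sets}
From \eqref{eq:input} one can compute in polynomial time a linear formula $\theta$, with solution set $X\subseteq\N^d$, and a Boolean combination $G(u,v)$ of comparisons, with the following property. Formula~\eqref{eq:input} is satisfiable if and only if $G(u,v)$ holds for some tuple $v$ of natural numbers and some $u\in\N_\infty^d$ that is the sum of a countable family in $X$.
\end{lemma}

\noindent
\textbf{Elimination of Infinite Sums.}
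An infinite coordinate of a sum needs only one witness, which can be repeated infinitely often. The proof is in Appendix~\ref{app:infinite}.

\begin{lemma}\label{lem:infinite}
Let $X\subseteq\N^d$, $u\in\N_\infty^d$ and $J=\{j\mid u_j=\infty\}$. Then $u$ is the sum of a countable family in $X$ if and only if some element of $X^*$ agrees with $u$ outside $J$ and, for each $j\in J$, some $w^j\in X$ is positive at $j$ and zero outside $J$.
\end{lemma}

For $J\subseteq\{1,\ldots,d\}$, obtain $G_J$ from $G$ by evaluating every comparison $s\le t$ that mentions some $u_j$ with $j\in J$. Such a comparison becomes true if $t$ mentions one of these variables, and false otherwise. The result is a linear formula in which these $u_j$ do not occur. By the two lemmas, \eqref{eq:input} is satisfiable if and only if, for some $J$, the formula
\begin{equation}\label{eq:star}
G_J(u,v)\ \land\
\bigwedge_{j\in J}\Big(\theta(w^j)\land w^j_j\ge1\land\bigwedge_{i\notin J}w^j_i=0\Big)\ \land\ u\in X^*
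\end{equation}
is satisfiable over $\N$.

\medskip\noindent
\textbf{Elimination of the Star.}
For this step, let $\varphi(x)$ be any linear formula, let $X\subseteq\N^d$ be its solution set, and let $\Delta,H,R$ be as in Section~\ref{sec:arith}. We apply the pigeonhole principle twice.

\begin{lemma}[Large solutions are midpoints]\label{lem:midpoint}
For every large $x\in X$ there is a small $r\ne0$ such that $x+r\in X$ and $x-r\in X$.
\end{lemma}

\begin{proof}
For each atom, write $\alpha_j\cdot x-s_j=\beta_j$ if it is true at $x$, and $\alpha_j\cdot x+s_j=\beta_j-1$ if it is false. In both cases $s_j\in\N$. This gives a system $Bz=b$ of $m$ equations satisfied by $z=(x,s)$. All solutions of this system in $\N^{d+m}$ give the atoms the same truth values, so their first $d$ coordinates form an element of $X$.

Let $K=\|z\|_\infty>H$ and put $z_t=\lfloor tz/K\rfloor$ for $t=0,\ldots,H$. Then $0=z_0\le\cdots\le z_H\le z$ and $\|z_t\|_\infty=t$. Since $z_t=(t/K)z-f_t$ with $f_t\in[0,1)^{d+m}$, the integer vector
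\[
Bz_t=(t/K)\,b-Bf_t
\]
lies in $[-\Delta,\Delta]^m$. This box has only $H$ integer points, so $Bz_t=Bz_{t'}$ for some $t<t'$.

The vector $\rho=z_{t'}-z_t$ satisfies $\rho\ne0$, $0\le\rho\le z$, $\|\rho\|_\infty\le H$ and $B\rho=0$. Hence $z+\rho$ and $z-\rho$ are solutions in $\N^{d+m}$. Let $r$ consist of the first $d$ coordinates of $\rho$. As $B\rho=0$, the remaining coordinates of $\rho$ equal $\pm\alpha_j\cdot r$, so $r\ne0$.
\end{proof}

\begin{lemma}[after Eisenbrand and Shmonin \cite{ES}]\label{lem:relation}
Any $R$ small vectors $r_1,\ldots,r_R$, not necessarily distinct, satisfy $\sum_i\varepsilon_ir_i=0$ for some nonzero $\varepsilon\in\{-1,0,1\}^R$.
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2(2dH)\rceil$. Then $RH+1\le L2^L+1<4^L$, so $(RH+1)^d<2^R$. The $2^R$ subsets of $\{1,\ldots,R\}$ give sums in $\{0,\ldots,RH\}^d$. Two distinct subsets thus give the same sum, and we take the difference of their indicator vectors.
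\end{proof}

\begin{proposition}[Short decompositions]\label{prop:short}
Every $u\in X^*$ can be written as
\begin{equation}\label{eq:short}
u=\sum_{i=1}^p\lambda_ia_i+\sum_{j=1}^q y_j ,
\end{equation}
where $p,q<R$, the $\lambda_i$ are natural numbers, the $a_i$ are small elements of $X$, and the $y_j$ are elements of $X$.
\end{proposition}

\begin{proof}
Among all finite lists $x_1,\ldots,x_N$ of elements of $X$ with sum $u$, choose one that maximises $\Phi=\sum_i\|x_i\|_2^2$. The maximum exists because $\Phi$ is an integer and, the vectors being nonnegative, $\Phi\le\|u\|_2^2$.

Suppose that $R$ members of the list are large, say $x_1,\ldots,x_R$. Lemma~\ref{lem:midpoint} gives small $r_i\ne0$ with $x_i\pm r_i\in X$, and Lemma~\ref{lem:relation} gives $\varepsilon\ne0$ with $\sum_i\varepsilon_ir_i=0$. Form one new list by replacing $x_i$ with $x_i+\varepsilon_ir_i$ for all $i\le R$, and another by using $x_i-\varepsilon_ir_i$ instead. Both lists lie in $X$ and have sum $u$. By the parallelogram law, the average of their sums of squares is
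\[
\Phi+\sum_{i=1}^R\varepsilon_i^2\,\|r_i\|_2^2>\Phi ,
\]
which contradicts maximality. So fewer than $R$ members are large. These are the $y_j$.

Write the sum of the other members as $\sum_{i=1}^p\lambda_ia_i$, with small $a_i\in X$, $\lambda_i\in\N$ and $p$ least possible. Suppose $p\ge R$, and apply Lemma~\ref{lem:relation} to $a_1,\ldots,a_R$. Changing the sign of $\varepsilon$ if necessary, some $\varepsilon_i$ equals $1$. Let $\mu=\min\{\lambda_i\mid\varepsilon_i=1\}$ and replace $\lambda_i$ with $\lambda_i-\mu\varepsilon_i$ for all $i\le R$. The sum is unchanged, the coefficients stay in $\N$, and one of them is now zero. This contradicts the choice of $p$.
\end{proof}

Once the small vectors $a_i$ have been guessed, equation \eqref{eq:short} is linear in $u$, the $\lambda_i$ and the $y_j$. This removes the star. To count the summands as well, it suffices to give each of them an extra coordinate equal to $1$. We therefore also obtain the bound for the following theory, which contains that of \cite[Definition~8]{Raya}.

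\begin{definition}
A formula of $\lcard$ has the form $F_0\land\bigwedge_{i=1}^h u_i\in\{x\mid F_i(x)\}^{N_i}$. Here $F_0$ is a linear formula, and $F_1,\ldots,F_h$ are existential formulas with no free variables other than $x$. The tuples of variables $u_i$ and the variables $N_i$ may overlap and may occur in $F_0$.
\end{definition}

\begin{theorem}\label{thm:card}
Satisfiability of $\lcard$ formulas is in $\NP$.
\end{theorem}

Appendix~\ref{app:np} gives the verifier. Theorem~\ref{thm:main} follows: guess $J$, construct \eqref{eq:star} in polynomial time, and write $u\in X^*$ as $u\in X^N$ with a fresh variable $N$.

\section{Conclusion}

The $\NP$ bound for arrays with sums and quantifier-free, parameter-free guards rests on one property of linear formulas: a large solution can be moved by a small vector in both directions. This property limits the number of large summands, and it also limits the size of a least solution. The certificate consists of solutions of linear formulas and is checked by evaluation. Proposition~\ref{prop:short} uses nothing about $X$ beyond the conclusion of Lemma~\ref{lem:midpoint}, so it would be interesting to know which other element theories have this property.

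\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Elimination of sets and arrays}
\label{app:sets}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Replace each inclusion $T\subseteq T'$ in $F$ with $|T\cap T'^c|\le0$. The comparison $|I|+1\le|I|$ says that $I$ is infinite. Conjoin it to $F$ under the convention $I=\N$, and conjoin its negation under the finite convention.

Let $T_1,\ldots,T_\ell$ be the set expressions whose cardinalities now occur in $F$. In each $T_j$, replace $S_i$ with $\varphi_i(x)$, the constants $I$ and $\emptyset$ with true and false, and the set operations with the corresponding connectives. This gives a guard $\tau_j(x)$. Let $x'$ be the subtuple of $x$ corresponding to $\overline c\,'$, and let $\theta(x,s,b)$ be
\[
\Big(\big(\varphi_0(x)\land s=x'\big)\lor\big(\lnot\varphi_0(x)\land s=0\big)\Big)\ \land\
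\bigwedge_{j=1}^\ell\Big(\big(\tau_j(x)\land b_j=1\big)\lor\big(\lnot\tau_j(x)\land b_j=0\big)\Big).
\]
Split $u$ into three blocks $(u^x,u^s,u^b)$ in the same way. Let $G(u,v)$ be $F$ with each $|T_j|$ replaced by $u^b_j$, conjoined with $\overline\sigma=u^s$. Here $v$ lists all number variables, including $\overline\sigma$. Both formulas are computable in polynomial time.

Every $x\in\N^e$ extends to exactly one solution $(x,s,b)$ of $\theta$. Tuples of arrays on $I$ therefore correspond bijectively to families in $X$ indexed by $I$. Interpret each $S_i$ as prescribed in \eqref{eq:input}, and let $u$ be the sum of the family. Then $u^s$ is the sum in \eqref{eq:input} and $u^b_j=|T_j|$. So the arrays and $v$ satisfy \eqref{eq:input} exactly when $G(u,v)$ holds. Finally, the conjunct about $|I|$ ensures that any countable family whose sum satisfies $G$ can be indexed by a set $I$ of the required kind.
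\end{proof}

\subsection{Elimination of infinite sums}
\label{app:infinite}

\begin{proof}[Proof of Lemma~\ref{lem:infinite}]
$\Rightarrow)$ The coordinates of $u$ outside $J$ are finite, so only finitely many members of the family are nonzero somewhere outside $J$. Their sum lies in $X^*$ and agrees with $u$ outside $J$. For $j\in J$, infinitely many members are positive at $j$, so one of them is zero outside $J$.

\smallskip\noindent
$\Leftarrow)$ Take the finitely many summands of the given element of $X^*$, together with countably infinitely many copies of each $w^j$. The sum of this family is infinite on $J$ and agrees with $u$ elsewhere.
\end{proof}

\subsection{$\NP$ membership of $\lcard$}
\label{app:np}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
Let $F_i(x)$ be $\exists y.\,\psi_i(x,y)$ with $\psi_i$ linear. Then $u_i\in\{x\mid F_i(x)\}^{N_i}$ holds exactly when
\[
(u_i,v_i,N_i)\in\{(x,y,t)\mid\psi_i(x,y)\land t=1\}^*
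\]
holds for some value of a fresh tuple $v_i$. We may thus assume that the input is a conjunction of $F_0$ and constraints $u\in\{x\mid\varphi(x)\}^*$ with $\varphi$ linear. The verifier is as follows, with $R$ and ``small'' referring to the formula $\varphi$ of the constraint at hand.

\begin{center}
\fbox{\parbox{.92\textwidth}{
\begin{enumerate}
\item For each star constraint, read from the certificate numbers $p,q<R$ and small vectors $a_1,\ldots,a_p$. Reject unless every $a_i$ satisfies $\varphi$.
\item Replace each star constraint with
\[
u=\sum_{i=1}^p\lambda_ia_i+\sum_{j=1}^qy_j\ \land\ \bigwedge_{j=1}^q\varphi(y_j),
\]
using fresh variables $\lambda_i$ and fresh tuples $y_j$. Call the resulting formula $\Psi$.
\item Read an assignment from the certificate, and accept if it satisfies $\Psi$.
\end{enumerate}
}}
\end{center}

The $a_i$ are constants with polynomially many bits, and $R$ is polynomially bounded. Hence $\Psi$ is a linear formula of polynomial size, and the verifier runs in polynomial time. Each replacement implies the constraint that it replaces, so an accepted input is satisfiable.

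Conversely, let the input be satisfiable. By Proposition~\ref{prop:short}, some choice in step~1 makes $\Psi$ satisfiable. Take a solution of $\Psi$ whose sum of coordinates is least. It is small for $\Psi$, since otherwise Lemma~\ref{lem:midpoint}, applied to $\Psi$, would let us subtract a nonzero vector of natural numbers and still have a solution. It therefore has polynomially many bits, and it completes an accepted certificate of polynomial size.
\end{proof}

\end{document}
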